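# Support union recovery without irrepresentability: sharp thresholds for the multivariate group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ linear regressions on a common Gaussian design, whose coefficient matrix $B^*\in\mathbb R^{p\times K}$ has $s$ nonzero rows. Obozinski, Wainwright and Jordan showed that the multivariate group Lasso finds these rows from $2\rho\,\psi(B^*)\log(p-s)/\gamma^2$ samples. Here $\psi$ is their sparsity-overlap function, $\rho$ is a conditional variance and $\gamma$ is the margin in an irrepresentable condition. We show that, after logarithmically many refits, $2\rho\,\Psi(B^*)\log(p/s)$ samples suffice to leading order, for every well-conditioned covariance and with no irrepresentable condition. The function $\Psi$ equals $\psi$ whenever that condition holds. For standardized designs and fixed $K$, this sample size is the exact threshold for accuracy of the group Lasso. We also show that the overlap can be reduced by a linear transformation of the responses, learned from the data. For the standard Gaussian ensemble this lowers the threshold to $2(s/K)\log(p/s)$ whenever the limiting distribution of the row directions gives no mass to proper subspaces. The main tool is a restricted eigenvalue inequality in nuclear norm.

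## 1. Introduction

Two sample sizes govern $\ell_1$-regularized regression with $s$ relevant variables among $p$ standard Gaussian covariates. The Lasso has the correct signed support once $n$ exceeds $2s\log(p-s)$ [Wainwright (2009)]. It is already accurate once $n$ exceeds roughly $2s\log(p/s)$ [Donoho and Tanner (2009); Chandrasekaran et al. (2012)]. For correlated designs, the first property requires an irrepresentable condition [Zhao and Yu (2006)] and the second does not. Multi-stage methods turn an accurate estimate into exact selection [Zhang (2013)]. This paper develops the second kind of theory for multivariate regression, at sample sizes too small for the regressions to be handled one at a time.

### 1.1. Block regularization with a common design

We observe
$$Y=XB^*+W.$$
The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,\Sigma)$, and $W\in\mathbb R^{n\times K}$ is independent of $X$ with i.i.d. $N(0,\sigma^2)$ entries. The support union $S$ is the set of nonzero rows of $B^*$, and its size satisfies $1\le s<p$. Writing $\beta_j$ for the rows of $B$, the multivariate group Lasso is
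$$\min_{B\in\mathbb R^{p\times K}}\ \frac1{2n}\|Y-XB\|_F^2+\lambda\sum_{j=1}^p\|\beta_j\|_2. \tag{1}$$

Let $\zeta(B_S)$ be the matrix with rows $\beta_i/\|\beta_i\|_2$, $i\in S$. Let $\rho$ be the largest diagonal entry of $\Sigma_{S^cS^c|S}=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$. Obozinski, Wainwright and Jordan (2011), henceforth OWJ, introduced the sparsity-overlap function
$$\psi(B)=\|\zeta(B_S)^T\Sigma_{SS}^{-1}\zeta(B_S)\|_2 .$$
They assume that $\Sigma_{SS}$ has bounded spectrum, that the rows of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ have $\ell_1$ norm at most $1-\gamma$ (irrepresentability), and that the rows of $\Sigma_{SS}^{-1}$ have bounded $\ell_1$ norm (self-incoherence). Their main theorem, which we read with $K$ fixed, says that (1) recovers $S$ if
$$n>2(1+\nu)\frac{\rho}{\gamma^2}\,\psi(B^*)\log(p-s), \tag{2}$$
provided $\lambda\gg\sqrt{(\log p)/n}$ and the nonzero rows dominate $\lambda(1+s/\sqrt n)$. Their converse matches (2) for $\Sigma=I$ and leaves a gap in general. Wang, Liang and Xing (2013) obtained analogous results when each task has its own design.

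Other analyses avoid irrepresentability through restricted or sparse eigenvalue conditions [Huang and Zhang (2010); Lounici et al. (2011); Gong, Ye and Zhang (2013)]. With a common design, these conditions apply in particular to matrices with a single nonzero column. They therefore call for $n\gtrsim s\log(p/s)$, and the saving of up to a factor $K$ expressed by $\psi$ is lost. Ghane, Malik and Hassibi (2026) compute the limiting risk of (1) for i.i.d. designs with $n$ proportional to $p$ and $K$ fixed. They also show that their matrix version of Gordon's comparison has no general finite-sample form.

A related literature studies rank-aware methods, which orthonormalize the responses or the coefficients [Davies and Eldar (2012); Lee, Bresler and Junge (2012); Petrosyan, Pieper and Tran (2023)]. The closest result there is due to Blanchard and Davies (2012). For noiseless data, an i.i.d. Gaussian design and rows in general position, they show that a greedy method divides the logarithmic term of the sample size by the rank.

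### 1.2. Our results

The analysis rests on the *extended sparsity-overlap function*
$$\Psi(B)=\min\Big\{\|Z^T\Sigma^{-1}Z\|_2:\ Z\in\mathbb R^{p\times K},\ Z_S=\zeta(B_S),\ \max_{j\notin S}\|Z_j\|_2\le1\Big\}. \tag{3}$$
The minimum runs over the subdifferential of the penalty at $B$. Thus $\Psi$ is a spectral-norm, population analog of the minimal-norm certificates used in sparse recovery [e.g., Duval and Peyré (2015)].

Theorem 1 improves (2) in three ways.

- Irrepresentability and self-incoherence are dropped, and so is the factor $\gamma^{-2}$.
- The term $\log(p-s)$ becomes $\log(p/s)$, in a nonasymptotic bound valid for every $K$.
- For fixed $K$, rows of order $\sigma\sqrt{(\log p)/n}$ suffice, with no factor $s/\sqrt n$.

There are two costs. We bound the spectrum of all of $\Sigma$, and not only that of $\Sigma_{SS}$. We also follow (1) by refits. Some post-processing is needed, because the converse of OWJ shows that a single accurate fit cannot select $S$ below their threshold when $\Sigma=I$.

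Theorem 2 is a matching lower bound for (1), valid for all standardized, well-conditioned designs. Theorem 3 replaces $\Psi(B^*)$ by its minimum over linear transformations of the responses.

Section 2 states these results and gives examples. Sections 3–5 prove them, Section 6 discusses what remains open, and the appendices prove the supporting lemmas.

### 1.3. Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. The sum and the maximum of the Euclidean row norms are $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. We put
$$b_{\min}(B)=\min_{i\in S}\|\beta_i\|_2,\qquad L=\log(p/s).$$
The oracle estimate $B^{\rm or}$ is the least squares fit of $Y$ on $X_S$, padded with zero rows. A matrix is *standard Gaussian* if its entries are i.i.d. $N(0,1)$.

## 2. Main results and some consequences

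### 2.1. Assumptions and statements

Our only condition on the design is the following.

**(B)** *Bounded eigenspectrum:* all eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.

Throughout, $\nu\in(0,1)$ is fixed. Unless stated otherwise, $c,c_1,C,C_1$ are positive constants depending only on $(\nu,C_{\min},C_{\max})$. The values of $c$ and $C$ may change from line to line.

The following procedure is the row-wise form of the multi-stage relaxation of Zhang (2013).

*Refitted multivariate group Lasso:*

1. Let $\widehat B^{(0)}$ solve (1).
2. For $k=1,\dots,\lceil\log_2p\rceil+1$, put $J_k=\{j:\|\widehat\beta_j^{(k-1)}\|_2>\tau\}$. Let $\widehat B^{(k)}$ solve (1) with the rows in $J_k$ left unpenalized.
3. Return the last iterate, denoted $\widetilde B$.

Any minimizer may be taken at each stage. The tuning parameters are positive and satisfy
$$\lambda\ge C_1\sigma\sqrt{\frac{K+\log p}{n}},\qquad \tau\ge C_1K\lambda. \tag{4}$$

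**Theorem 1.** *Assume (B). There is a constant $C_1$ such that, if (4) holds and*
$$n\ \ge\ \Psi(B^*)\big[\,2(1+\nu)\rho\log(p/s)+C_1K\,\big], \tag{5}$$
*then the following hold with probability at least $1-2/p-Ce^{-cn}$.*

*(a) Every solution $\widehat B$ of (1) satisfies*
$$\|\widehat B-B^*\|_F\le\|\widehat B-B^*\|_*\le CK\lambda\sqrt{\Psi(B^*)}.$$

*(b) If $b_{\min}(B^*)\ge3\tau$, then $\widetilde B=B^{\rm or}$, its row support is exactly $S$, and*
$$\|\widetilde B-B^*\|_{\infty,2}\le C\sigma\sqrt{(K+\log p)/n}.$$

When $\Sigma$ has unit diagonal we have $\rho\le1$. The next theorem shows that the leading term of (5) is then exact for the accuracy of (1).

**Theorem 2.** *Let $K$ be fixed and $p/s\to\infty$. Suppose that $\Sigma$ satisfies (B) and has unit diagonal. With probability tending to one over $X$, the following hold simultaneously for every matrix $Y\in\mathbb R^{n\times K}$, every $\lambda>0$ and every solution $\widehat B$ of (1).*

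*(a) For every $B$ with row support $S$ such that $n\le2(1-\nu)\Psi(B)\log(p/s)$,*
$$\|\widehat B-B\|_F\ \ge\ c\,b_{\min}(B)\sqrt{s/K}.$$

*(b) If $\Sigma_{SS}=I$ and $n\le2(1-\nu)(s/K)\log(p/s)$, then at least $\nu s/2$ rows of $\widehat B_S$ are zero.*

### 2.2. Data-driven choice of response coordinates

For an invertible $K\times K$ matrix $A$, the transformed model $YA=X(B^*A)+WA$ has the same support union but a different overlap. For $R\ge1$, let $\mathcal A_R$ be the set of matrices with singular values in $[1/R,1]$, and put
$$\Psi_R=\min_{A\in\mathcal A_R}\Psi(B^*A).$$
The best $A$ depends on $B^*$, so we select it by validation.

Let $\widehat B_A$ solve (1) with $YA$ in place of $Y$. Given a block $(X',Y')$ of $n'$ observations independent of $(A,\widehat B_A)$, define
$$D_A=\Big[\tfrac1{n'}(Y'A-X'\widehat B_A)^T(Y'A-X'\widehat B_A)\Big]^{1/2},\qquad v(A)=\operatorname{tr}D_A.$$
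We consider two ways of producing $N$ candidates.

- *Net search.* Take a spectral-norm $\delta$-net of $\mathcal A_R$, with $\delta=c_1/(R\sqrt K)$ and $N\le(3/\delta)^{K^2}$. One validation block serves all candidates.
- *Descent.* Take $N=\lfloor2K\log_2R\rfloor+1$ and $A_1=I$. Using a fresh block for each candidate, and reading $0/0$ as $0$, set
$$A_{k+1}=A_k\Big(I-\frac{D_{A_k}}{2\|D_{A_k}\|_2}\Big)^{1/2}.$$

In either case, let $\widehat A$ be a candidate minimizing $v$. Run the refits on $Y\widehat A$, starting from $\widehat B_{\widehat A}$.

**Theorem 3.** *Assume (B) and (4), with $C_1$ large enough and $c_1$ small enough. Let $\alpha\in(0,1)$ and $n'\ge32[K+\log(2N/\alpha)]$. Suppose that one of the following holds.*

*(a) Net search is used, $b_{\min}(B^*)\ge3R\tau$, and $n\ge\Psi_R[2(1+\nu)\rho\log(p/s)+C_1K]$.*

*(b) Descent is used, $b_{\min}(B^*)\ge3R^K\tau$, and $n\ge C_1\Psi_R[\log(p/s)+K]$.*

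*Then, with probability at least $1-\alpha-2/p-Ce^{-cn}$, the output equals $B^{\rm or}\widehat A$ and has row support $S$.*

For fixed $K$ and $R$, net search needs a bounded number of additional fits and keeps the sharp constant. Descent needs only $O(1+K\log R)$ additional fits, but it has a larger constant and requires a stronger signal.

### 2.3. Some consequences of Theorems 1–3

We first relate $\Psi$ to $\psi$. For any $Z_0\in\mathbb R^{s\times K}$, put
$$\phi(Z_0)=\min\{\|\Sigma^{-1/2}Z\|_2:\ Z_S=Z_0,\ \|Z_{S^c}\|_{\infty,2}\le1\},$$
so that $\Psi(B)=\phi(\zeta(B_S))^2$. The next lemma is proved in Appendix A.

**Lemma 1.** *Assume (B), and write $\zeta=\zeta(B_S)$.*

*(a) We have $\phi(Z_0)\ge\|\Sigma_{SS}^{-1/2}Z_0\|_2$, so $\Psi\ge\psi$. If $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\zeta\|_{\infty,2}\le1$, then $\Psi(B)=\psi(B)$. This holds in particular under the irrepresentable condition.*

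*(b) We have $\|\zeta\|_2^2/C_{\max}\le\Psi(B)\le\|\zeta\|_2^2/C_{\min}$, where $\max(1,s/K)\le\|\zeta\|_2^2\le s$.*

*(c) The function $\phi$ is $C_{\min}^{-1/2}$-Lipschitz in the spectral norm.*

Since $p/s\le p-s+1$, part (a) gives the comparison with OWJ. When both sets of assumptions hold, $K$ is fixed and $p-s\to\infty$, condition (2) implies (5) with $\nu/2$ in place of $\nu$. Theorems 1 and 2 also give the following at once.

**Corollary 1 (Sharp threshold for correlated designs).** *In the setting of Theorem 2, suppose that $\sigma\sqrt{(\log p)/n}=o(b_{\min}(B^*))$ and*
$$\frac{n}{2\Psi(B^*)\log(p/s)}\to\theta .$$
*The following hold with probability tending to one.*

*(a) If $\theta>1$, suitable $\lambda$ and $\tau$ give $\|\widehat B-B^*\|_F=o(b_{\min}(B^*)\sqrt s)$, and the refits recover $S$.*

*(b) If $\theta<1$, no choice of $\lambda$ gives this accuracy.*

**Example 1 (Toeplitz design).** Let $\Sigma_{ij}=2^{-|i-j|}$, the design simulated by OWJ, and let $p/s\to\infty$. Suppose that $S$ contains $j-1$ and $j+1$ but not $j$, for some $j$. Then $\gamma=1/5$. In units of $2\psi\log(p-s)$, the sufficient level of OWJ tends to $25$, while their necessary level is below $1/3$. Here $\Psi=\psi$, and the threshold in Corollary 1 is exactly $2\psi\log(p/s)$.

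**Example 2 (Failure of irrepresentability).** Let $\Sigma$ be block diagonal with blocks
$$\begin{pmatrix}1&0&r\\0&1&r\\r&r&1\end{pmatrix},\qquad \tfrac12<r<\tfrac1{\sqrt2}.$$
Let $S$ consist of the first two coordinates of $s/2$ blocks. Give both rows of block $a$ the direction $z_a$, where $\sum_az_a^Tz_a=\frac{s}{2K}I$. Since $2r>1$, the theorem of OWJ does not apply. We have
$$\Psi(B^*)=\frac sK\Big[1+\frac{(2r-1)^2}{2(1-2r^2)}\Big].$$
The lower bound follows by taking traces in identity (14) of Appendix A. It is attained by choosing $z_a$ as the third row of $Z$ in block $a$, and zero in the inactive blocks. For $r=0.6$, the violation costs only a factor $15/14$.

We next identify the gain from transforming the responses. For a probability measure $\pi$ on unit row vectors in $\mathbb R^K$, define
$$M_\pi(A)=\int\frac{A^Tz^TzA}{\|zA\|_2^2}\,d\pi(z),\qquad \kappa(\pi)=\sup_{E\ne\{0\}}\frac{\pi(E)}{\dim E},$$
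where $E$ ranges over linear subspaces. The following lemma is a form of the known existence theorem for radial isotropic position [Tyler (1987); Forster (2002); Hardt and Moitra (2013)]. A proof is included in Appendix B.

**Lemma 2.** *The infimum of $\|M_\pi(A)\|_2$ over invertible $A$ equals $\kappa(\pi)$.*

In particular, when $\Sigma=I$,
$$\lim_{R\to\infty}\Psi_R=\max_{\emptyset\ne T\subseteq S}\frac{|T|}{\operatorname{rank}B^*_T}.$$
This limit depends only on the linear dependencies among the rows, and not on their angles.

**Corollary 2 (Full gain for generic directions).** *Let $\Sigma=I$, let $K$ be fixed, and let $p/s\to\infty$ and $\sigma\sqrt{(\log p)/n}=o(b_{\min}(B^*))$. Suppose that the empirical distribution of the rows of $\zeta(B_S^*)$ converges weakly to $\pi$. The following hold with probability tending to one.*

*(a) If $n\ge2(1+\nu)\kappa(\pi)s\log(p/s)$, then net search recovers $S$, for a suitable fixed $R$, suitable tuning and some $n'=o(n)$.*

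*(b) If $n\le2(1-\nu)(s/K)\log(p/s)$, then (1) applied to $YA$ misses at least $\nu s/2$ rows of $S$, however $A$ and $\lambda$ are chosen.*

*The two levels coincide when $\pi$ gives no mass to proper subspaces, since then $\kappa(\pi)=1/K$.*

*Proof.* Choose an invertible $A$ with $\|A\|_2=1$ and $\|M_\pi(A)\|_2\le(1+\nu/4)\kappa(\pi)$, and let $R=\|A^{-1}\|_2$. The integrand defining $M_\pi(A)$ is bounded and continuous, so $\Psi(B^*A)/s\to\|M_\pi(A)\|_2$. Apply Theorem 3(a) with $\nu/2$ and $\alpha=1/n$. Part (b) is Theorem 2(b), which allows any response matrix. ∎

**Example 3 (Intermediate angles).** Let $\Sigma=I$ and $K=2$, and split the rows equally between two directions at angle $\vartheta\in(0,\pi/2]$. OWJ compute $\psi=\frac s2(1+\cos\vartheta)$, so their gain disappears as $\vartheta\to0$. After a rotation, the directions are $(\cos\frac\vartheta2,\pm\sin\frac\vartheta2)$, and $A=\operatorname{diag}(\tan\frac\vartheta2,1)$ makes them orthogonal. Hence $\Psi_R=s/2$ for $R=\cot\frac\vartheta2$.

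## 3. Proof of Theorem 1

We use three standard facts [Ledoux and Talagrand (1991); Davidson and Szarek (2001)].

- **(G1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.
- **(G2)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, the largest singular value has mean at most $\sqrt a+\sqrt b$, and the smallest has mean at least $\sqrt a-\sqrt b$. Both are 1-Lipschitz.
- **(G3)** (Sudakov–Fernique.) If one centered Gaussian process has smaller $L^2$ increments than another, it has smaller expected supremum.

By rescaling $X$, $B^*$, $\lambda$ and $\tau$, we assume $C_{\min}=1$ in this section, in Section 5 and in Appendices C and D. Then $1\le\rho\le C_{\max}$. Write $X=\Xi\Sigma^{1/2}$ with $\Xi$ standard Gaussian. For $\Delta\in\mathbb R^{p\times K}$ and $T\supseteq S$, put
$$V=\Sigma^{1/2}\Delta,\qquad x=\frac{\|X\Delta\|_*}{\sqrt n},\qquad \ell_T=\|\Delta_{T^c}\|_{1,2}.$$
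Note that $\|\Delta\|_F\le\|V\|_F$ and $\|\Delta\|_*\le\|V\|_*$. Finally, set
$$\mu=(\sqrt{2L}+\sqrt K)\sqrt{\rho/n},\qquad w_T=3\sqrt{\rho(|T|+K)},\qquad C_0=112.$$

### 3.1. High-level proof outline

At our sample sizes the solution of (1) may contain false rows, so we cannot construct it by solving the problem restricted to $S$. Instead, we approximate the optimal subgradient in (3) by a matrix of the form $X^TQ$. This is an inexact dual certificate in the sense of Candès and Plan (2011). Since $\Psi$ is a spectral norm, the approximation error must be paired with the nuclear norm of the estimation error. Two lemmas make this possible. They are proved in Appendices C and D.

**Lemma 3.** *Fix $T\supseteq S$ and an orthogonal projection $P$ of $\mathbb R^p$. Let $H$ be a $p\times K$ standard Gaussian matrix. Then*
$$\mathbb E\sup_{\|V\|_*\le1}\{\langle PH,V\rangle-\sqrt n\mu\ell_T\}\le w_T.$$
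*Moreover, with probability at least $1-e^{-u^2/2}$, for all $\Delta$ and all $G\in\mathbb R^{K\times K}$,*
$$|\langle PHG,V\rangle|\le\|G\|_2\{\sqrt n\mu\ell_T+(w_T+u)\|V\|_*\}.$$

**Lemma 4 (Restricted eigenvalues in nuclear norm).** *Fix $T\supseteq S$ with $w_T\le\sqrt n/C_0$. With probability at least $1-e^{-n/128}$, for all $\Delta$,*
$$\|V\|_*\le C_0(x+\mu\ell_T) \tag{6}$$
*and*
$$\|V\|_F\le C_0\big(\|X\Delta\|_F/\sqrt n+\mu\ell_T\big). \tag{7}$$

For $K=1$ this is a variant of the inequality of Raskutti, Wainwright and Yu (2010). For larger $K$, the Frobenius bound (7) controls the error of (1) only when $\mu^2s$ is small, whereas (6) works when $\mu^2\Psi<1$. The first fit misclassifies only a small multiple of $\mu^{-2}$ rows, and (7) is then enough for the refits.

With Section 5 in mind, we treat the responses $YA$ for an invertible $A$ with $\|A\|_2\le1$. Theorem 1 is the case $A=I$.

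### 3.2. Analysis of the first fit

Let $A$ be deterministic, put $B=B^*A$ and $\Psi=\Psi(B)$, and assume (5) for this $\Psi$. Let $Z$ attain the minimum in (3). Set
$$U=\Sigma^{-1/2}Z,\qquad \varepsilon=10^{-4}\nu,\qquad T=\{j:\|Z_j\|_2>\varepsilon\}\supseteq S,\qquad \ell=\ell_T.$$
Then $\|U\|_2^2=\Psi$ and $|T|\le\|Z\|_F^2/\varepsilon^2\le KC_{\max}\Psi/\varepsilon^2$. Since $\Psi\ge1/C_{\max}$, it follows that $w_T^2\le CK\Psi$. For $C_1$ large we also have
$$(1+\nu/2)\rho(\sqrt{2L}+\sqrt K)^2\le2(1+\nu)\rho L+C_1K.$$
Hence (5) gives
$$w_T\le\varepsilon\sqrt n,\qquad \mu\sqrt\Psi\le(1+\nu/2)^{-1/2}\le1-\nu/8. \tag{8}$$
We work on the event of Lemma 4 for this $T$.

*The certificate.* Let the columns of $U_0$ be an orthonormal basis of the range of $U$. Put $P=I-U_0U_0^T$ and
$$Q=\Xi U_0(U_0^T\Xi^T\Xi U_0)^{-1}U_0^TU.$$
Then $\Xi^TQ=U+P\Xi^TQ$. By (G1) and (G2), with probability at least $1-e^{-\varepsilon^2n/2}$,
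$$\|Q\|_2\le\frac{\sqrt{\Psi/n}}{1-2\varepsilon}.$$
The matrix $\Xi P$ is independent of $\Xi U_0$. So, given $\Xi U_0$, the matrix $P\Xi^TQ$ has the law of $PH(Q^TQ)^{1/2}$. Now
$$\langle Z,\Delta\rangle=\langle U,V\rangle=\langle Q,X\Delta\rangle-\langle P\Xi^TQ,V\rangle.$$
Apply Lemma 3 with $u=\varepsilon\sqrt n$, and then (6) and (8). Outside a further event of probability $e^{-\varepsilon^2n/2}$, for all $\Delta$,
$$
\begin{aligned}
|\langle Z,\Delta\rangle|&\le\frac{\sqrt\Psi}{1-2\varepsilon}\big(x+\mu\ell+2\varepsilon\|V\|_*\big)\le(1+230\varepsilon)\sqrt\Psi\,(x+\mu\ell)\\
&\le2\sqrt\Psi\,x+(1-\nu/8+230\varepsilon)\ell .
\end{aligned}\tag{9}
$$

*The noise.* We have $\|W\|_2\le2\sigma\sqrt n$ with probability at least $1-e^{-cn}$. Given $W$, the matrix $\Xi^TWA$ has the law of $H(W^TW)^{1/2}A$. Apply Lemma 3 with the identity projection and $u=\sqrt{2\log p}$. Outside a further event of probability $1/p$, for all $\Delta$,
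$$
\begin{aligned}
\tfrac1n|\langle WA,X\Delta\rangle|&\le2\sigma\mu\ell+\frac{2\sigma(w_T+\sqrt{2\log p})}{\sqrt n}\|V\|_*\\
&\le\varepsilon\lambda\big(\ell+\sqrt\Psi\|V\|_*\big)\le113\,\varepsilon\lambda\big(\ell+\sqrt\Psi\,x\big).
\end{aligned}\tag{10}
$$
The second inequality uses (4), $w_T^2\le CK\Psi$ and $\Psi\ge1/C_{\max}$. The third uses (6) and (8).

*Conclusion.* Let $\Delta=\widehat B_A-B$. Optimality gives $X^T(WA-X\Delta)/n=\lambda\widehat Z$, where $\widehat Z$ is a subgradient of $\|\cdot\|_{1,2}$ at $\widehat B_A$. Take the inner product with $\Delta$ and use $\|X\Delta\|_*^2\le K\|X\Delta\|_F^2$ to get
$$\frac{x^2}K+\lambda\langle\widehat Z,\Delta\rangle\le\frac1n\langle WA,X\Delta\rangle. \tag{11}$$
For $j\in T$, monotonicity of subgradients gives $\langle\widehat Z_j-Z_j,\Delta_j\rangle\ge0$. For $j\notin T$, we have $\langle\widehat Z_j,\Delta_j\rangle=\|\Delta_j\|_2$ and $\|Z_j\|_2\le\varepsilon$. Therefore
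$$\langle\widehat Z,\Delta\rangle\ge\langle Z,\Delta\rangle+(1-\varepsilon)\ell.$$
Combining this with (9)–(11), and using $344\varepsilon\le\nu/16$, we obtain
$$\frac{x^2}{K}+\frac\nu{16}\lambda\ell\le3\lambda\sqrt\Psi\,x.$$
Thus $x\le3K\lambda\sqrt\Psi$ and $\mu\ell\le48x/\nu$. By (6) and (8),
$$\|V\|_*\le CK\lambda\sqrt\Psi\le CK\lambda/\mu, \tag{12}$$
where $C$ does not depend on $C_1$. This proves part (a).

### 3.3. Analysis of the refits

Put $\xi=2\sigma\sqrt{\rho/n}\,(\sqrt K+2\sqrt{\log p})$, so that $\xi\le\lambda/2$ by (4). Let $\mathcal E$ be the event on which (6) and (7) hold for $T=S$ and
$$\|W\|_2\le2\sigma\sqrt n,\qquad \|B^{\rm or}-B^*\|_{\infty,2}\le\xi,\qquad \tfrac1n\|X^T(Y-XB^{\rm or})\|_{\infty,2}\le\xi.$$
This event does not involve $A$.

We claim that $\mathbb P[\mathcal E]\ge1-1/p-Ce^{-cn}$ whenever $w_S\le\sqrt n/C_0$, which holds by (8). With probability at least $1-2e^{-cn}$, we have $X_S^TX_S\succeq nI/4$ and the stated bound on $W$. Given such an $X_S$, each row of $B^{\rm or}_S-B^*_S$ is centered Gaussian with covariance at most $4\sigma^2I/n$.

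The residual $Y-XB^{\rm or}$ is the projection of $W$ orthogonal to the columns of $X_S$. So the rows of $X^T(Y-XB^{\rm or})/n$ vanish on $S$. Given $(X_S,W)$, the other rows are centered Gaussian with covariance at most $4\rho\sigma^2I/n$. By (G1), each of these $p$ Gaussian vectors has norm above $\xi$ with probability at most $p^{-2}$. Together with Lemma 4, this proves the claim.

**Lemma 5.** *On $\mathcal E$, the following holds for every invertible $A$ with $\|A\|_2\le1$. Suppose that*
$$\tau\ge8C_0^2\lambda,\qquad b_{\min}(B^*A)\ge3\tau,\qquad \|\widehat B^{(0)}-B^*A\|_F\le\frac{\tau}{4C_0\mu}.$$
*Then the refits on $YA$ return $B^{\rm or}A$, which has row support $S$.*

*Proof.* The rows of $B^{\rm or}A$ in $S$ have norm at least $3\tau-\xi\ge2\tau$. Let $m_k=|J_k\triangle S|$. Each index in $J_1\triangle S$ contributes at least $\tau^2$ to $\|\widehat B^{(0)}-B^*A\|_F^2$. Hence $\mu\sqrt{m_1}\le1/(4C_0)$.

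Suppose that $\mu\sqrt{m_k}\le1/(4C_0)$. Put $\Delta=\widehat B^{(k)}-B^{\rm or}A$ and $y=\|X\Delta\|_F/\sqrt n$. The inner product of the optimality condition with $\Delta$ gives
$$y^2\le\tfrac\lambda2\ell_S-\lambda\|\Delta_{S^c\setminus J_k}\|_{1,2}+\lambda\|\Delta_{S\setminus J_k}\|_{1,2}.$$
Therefore
$$y^2+\tfrac\lambda2\ell_S\le\lambda\|\Delta_{J_k\triangle S}\|_{1,2}\le\lambda\sqrt{m_k}\,\|\Delta\|_F.$$
Inserting the resulting bound on $\ell_S$ into (7) gives $\|\Delta\|_F\le2C_0y$. The bound on $y^2$ then gives
$$\|\Delta\|_F\le4C_0^2\lambda\sqrt{m_k}.$$
Each index in $J_{k+1}\triangle S$ has $\|\Delta_j\|_2\ge\tau$, so $m_{k+1}\le m_k/4$. By induction, $m_k\le p\,4^{1-k}$. At the last stage $m_k=0$, and so $\Delta=0$. ∎

For $C_1$ large, (4) and (12) verify the hypotheses of Lemma 5 with $A=I$. This proves part (b). ∎

## 4. Proof of Theorem 2

The idea is that the dual variable of (1) is always small in spectral norm. This limits the overlap of any subgradient that the estimator can produce.

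By Lemma 1(b), both claims are vacuous unless $n\le m:=\lceil2sL/C_{\min}\rceil$, so we assume this. As before, $X=\Xi\Sigma^{1/2}$. The first step is an inradius bound of the type proved by Gluskin (1989) for independent columns.

**Lemma 6.** *With probability tending to one,*
$$\min_{\|q\|_2=1}\|X^Tq\|_\infty\ge(1-o(1))\sqrt{2L}.$$

*Proof.* Fix $\eta\in(0,1)$. Since $\sum_k\Sigma_{jk}^2\le C_{\max}$ for each $j$, a greedy choice yields at least $\eta^2p/C_{\max}$ indices whose pairwise correlations are at most $\eta$. From these, form $m$ disjoint blocks of size $r=\lfloor\eta^2p/(C_{\max}m)\rfloor$. Note that $\log r\sim L$.

Let $\mathcal V$ consist of the vectors $m^{-1}\Sigma^{1/2}\sum_{a=1}^me_{j_a}$, with one index $j_a$ from each block. They have norm at most $d=\sqrt{C_{\max}/m}$, and
$$\|X^Tq\|_\infty\ge\max_{v\in\mathcal V}q^T\Xi v.$$
Gordon's (1985) inequality says that the expected min–max of $q^T\Xi v+g_0\|v\|_2$ is at least that of $\|v\|_2\,g^Tq+h^Tv$, where $g_0,g,h$ are independent and standard Gaussian. Hence
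$$\mathbb E\min_{\|q\|_2=1}\max_{v\in\mathcal V}q^T\Xi v\ \ge\ \mathbb E\max_{v\in\mathcal V}h^Tv-d(\sqrt n+1).$$
The last term is bounded. The first term on the right is the average of the expected block maxima of an $N(0,\Sigma)$ vector. By (G3), it is at least $(1-o(1))\sqrt{2(1-\eta)\log r}$. The min–max is $d$-Lipschitz in $\Xi$, and $d\to0$. Apply (G1) and let $\eta$ tend to zero slowly. ∎

For any solution of (1), put $Q=(Y-X\widehat B)/(n\lambda)$. Then $\widehat Z=X^TQ$ is a subgradient at $\widehat B$, so $\|X^TQu\|_\infty\le1$ for every unit vector $u\in\mathbb R^K$. Lemma 6 gives
$$\|Q\|_2\le\frac{1+o(1)}{\sqrt{2L}},$$
uniformly in $Y$, $\lambda$ and $\widehat B$.

Let $\mathcal Z$ be the set of $s\times K$ matrices whose rows lie in a fixed $L^{-1}$-net of the unit ball. We may take $|\mathcal Z|\le(3L)^{sK}$. By the minimax theorem, for each $Z_0\in\mathcal Z$ there is a deterministic $V_0\in\mathbb R^{p\times K}$ with $\|V_0\|_*\le1$ such that
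$$\langle\Sigma^{-1/2}Z,V_0\rangle\ge\phi(Z_0)\qquad\text{whenever }Z_S=Z_0\text{ and }\|Z_{S^c}\|_{\infty,2}\le1.$$
Each $V_0$ has rank at most $K$. By (G1), (G2) and a union bound, all these matrices satisfy
$$\|\Xi V_0\|_*\le\sqrt n+\sqrt K+\sqrt s\,L^{1/4},$$
except with probability $(3L)^{sK}e^{-s\sqrt L/2}\to0$.

Choose $Z_0\in\mathcal Z$ with $\|Z_0-\widehat Z_S\|_F\le\sqrt s/L$, and extend it by $\widehat Z_{S^c}$. Since $\Sigma^{-1/2}\widehat Z=\Xi^TQ$, Lemma 1(c) gives
$$\phi(\widehat Z_S)\le\langle Q,\Xi V_0\rangle+\frac{2\sqrt s}{L\sqrt{C_{\min}}}\le\sqrt{\frac n{2L}}+o(\sqrt s). \tag{13}$$

For part (a), recall that $\phi(\zeta(B_S))^2=\Psi(B)\ge s/(KC_{\max})$. The right side of (13) is therefore eventually at most $(1-\nu/3)\sqrt{\Psi(B)}$, uniformly in $B$. By Lemma 1(c),
$$\|\widehat Z_S-\zeta(B_S)\|_F\ge c\sqrt{s/K}.$$
The claim follows from the inequality
$$\Big\|\widehat Z_i-\frac{\beta_i}{\|\beta_i\|_2}\Big\|_2\le\frac{2\|\widehat\beta_i-\beta_i\|_2}{\|\beta_i\|_2},$$
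which holds also when $\widehat\beta_i=0$.

For part (b), the number of nonzero rows of $\widehat B_S$ is at most $\|\widehat Z_S\|_F^2\le K\|\widehat Z_S\|_2^2$. By Lemma 1(a) and (13), this is at most $(1-\nu+o(1))s$. ∎

## 5. Proof of Theorem 3

Put $\omega=\lambda/\mu$, so that $\omega\ge2\sigma$ by (4). By Lemma 1(b), either sample size condition implies $w_S\le\sqrt n/C_0$. We work on the event $\mathcal E$ of Section 3.3.

For a candidate $A$, let $\Delta=\widehat B_A-B^*A$ and $V=\Sigma^{1/2}\Delta$. Given $(A,\widehat B_A)$, the validation residuals are i.i.d. $N(0,\Gamma)$ with $\Gamma=V^TV+\sigma^2A^TA$. By (G1) and (G2), all candidates satisfy
$$\tfrac14\Gamma\preceq D_A^2\preceq\tfrac94\Gamma,$$
except with probability $2Ne^{-n'/32}\le\alpha$. In particular,
$$\Delta_S^T\Delta_S\preceq4D_A^2,\qquad \tfrac12\|V\|_*\le v(A)\le\tfrac32(\|V\|_*+K\sigma).$$

It suffices to find one candidate with $v(A)\le CK\omega$, where $C$ does not depend on $C_1$. The selected candidate then has $\|\Delta\|_F\le2CK\lambda/\mu$. Its singular values lie in $[1/R,1]$ for net search, and in $[2^{-(N-1)/2},1]\subseteq[R^{-K},1]$ for descent. So Lemma 5 applies and completes the proof.

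### 5.1. Analysis of net search

Let $A_*$ attain $\Psi_R$, and let $A$ be a nearest point of the net. Corresponding rows of $\zeta(B_S^*A)$ and $\zeta(B_S^*A_*)$ differ in norm by at most $2\delta R$. By Lemma 1(b) and (c),
$$\sqrt{\Psi(B^*A)}\le\sqrt{\Psi_R}+2\delta R\sqrt s\le(1+2c_1\sqrt{C_{\max}})\sqrt{\Psi_R}.$$
For small $c_1$, this gives $\Psi(B^*A)\le(1+\nu/4)\Psi_R$. Section 3.2 then applies to this deterministic $A$, with $\nu/2$ in place of $\nu$. By (12), $v(A)\le CK\omega$ outside an event of probability $1/p+Ce^{-cn}$.

### 5.2. Analysis of descent

We first show that a large validation error reveals directions of large overlap. For a candidate $A$, write $Z=\zeta(B^*_SA)$, $D=D_A$ and $v=v(A)$.

Inequality (11) is deterministic. Together with $\|W\|_2\le2\sigma\sqrt n$ and monotonicity of subgradients, it gives
$$x^2/K+\lambda\ell_S\le\omega x+\lambda|\langle Z,\Delta_S\rangle|.$$
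Divide by $\omega$, add $x$, and use $2x-x^2/(K\omega)\le K\omega$. This yields
$$x+\mu\ell_S\le K\omega+\mu|\langle Z,\Delta_S\rangle|.$$
Since $\Delta_S^T\Delta_S\preceq4D^2$, we can write $\Delta_S=2GD$ with $\|G\|_2\le1$. By Cauchy–Schwarz,
$$|\langle Z,\Delta_S\rangle|=2|\langle ZD^{1/2},GD^{1/2}\rangle|\le2\sqrt{v\operatorname{tr}(Z^TZD)}.$$
Combining these bounds with (6) gives
$$v\le169K\omega+336\mu\sqrt{v\operatorname{tr}(Z^TZD)}.$$
Thus, with $q=(672\mu)^{-2}$,
$$v>338K\omega\quad\Longrightarrow\quad\operatorname{tr}(Z^TZD)\ge q\operatorname{tr}D.$$

Suppose, for a contradiction, that all $N$ candidates have $v>338K\omega$. Consider the two parts of Tyler's objective,
$$F(A)=\sum_{i\in S}\log\frac{\|\beta_i^*A\|_2^2}{\|\beta_i^*\|_2^2},\qquad \Lambda(A)=-\log\det(A^TA).$$
Both vanish at $A=I$. With $\bar D=D/\|D\|_2$, one step changes $F$ by
$$\sum_{i\in S}\log\big(1-\tfrac12Z_i\bar DZ_i^T\big)\le-\tfrac q2\operatorname{tr}\bar D.$$
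The same step increases $\Lambda$ by $-\log\det(I-\bar D/2)$, which lies between $\log2$ and $\operatorname{tr}\bar D$. Hence $A=A_{N+1}$ satisfies
$$F(A)\le-\tfrac q2\Lambda(A),\qquad \Lambda(A)\ge N\log2>2K\log R.$$

For a lower bound on $F(A)$, let $A_*$ attain $\Psi_R$. Put $Z_*=\zeta(B_S^*A_*)$, $\bar\psi=\|Z_*\|_2^2$ and
$$\Theta=R^{-2}A_*^{-1}AA^TA_*^{-T}\preceq I.$$
Since $R\|\beta_i^*A_*\|_2\ge\|\beta_i^*\|_2$, Jensen's inequality and $\log\Theta\preceq0$ give
$$F(A)\ge\sum_{i\in S}\log(Z_{*i}\Theta Z_{*i}^T)\ge\operatorname{tr}(Z_*^TZ_*\log\Theta)\ge\bar\psi\log\det\Theta\ge-\bar\psi\,[\Lambda(A)+2K\log R].$$
By Lemma 1(b), $\bar\psi\le C_{\max}\Psi_R$. The sample size condition therefore ensures $q\ge4\bar\psi$ for $C_1$ large. The two bounds on $F(A)$ now force $\Lambda(A)\le2K\log R$, a contradiction. ∎

## 6. Discussion

The saving described by the sparsity-overlap function does not depend on irrepresentability. For standardized, well-conditioned Gaussian designs and fixed $K$, the multivariate group Lasso becomes accurate at $n=2\Psi(B^*)\log(p/s)$, and refitting yields the exact support union at that sample size. The part of the overlap that comes from the choice of response coordinates can be removed using the data.

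Several questions remain. Theorem 2 concerns the program (1), for arbitrary responses and tuning. It is not a lower bound for all procedures, and refitting may succeed below the threshold when the rows have very different sizes. For growing $K$, we do not know whether the factor $K$ in (4) or the factor $R^K$ in Theorem 3(b) is needed. It would also be useful to know whether descent attains the sharp constant of net search.

## Appendix A: Proof of Lemma 1

Put $E=Z_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}Z_S$. Block inversion gives
$$Z^T\Sigma^{-1}Z=Z_S^T\Sigma_{SS}^{-1}Z_S+E^T\Sigma_{S^cS^c|S}^{-1}E. \tag{14}$$
The last term is positive semidefinite, and $E=0$ is feasible under the condition in (a). This proves (a).

In (b), the lower bound on $\Psi$ follows from (a), and the upper bound from the choice $Z_{S^c}=0$. The bounds on $\|\zeta\|_2$ hold because $\zeta$ has $s$ unit rows and rank at most $K$.

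For (c), keep an optimal $Z_{S^c}$ fixed while changing $Z_S$, and apply the triangle inequality. ∎

## Appendix B: Proof of Lemma 2

For any subspace $E$, the compression of $M_\pi(A)$ to the subspace $EA$ has trace at least $\pi(E)$. Hence $\|M_\pi(A)\|_2\ge\kappa(\pi)$.

For the reverse inequality, fix $k>k'>\kappa(\pi)$. On positive definite matrices, consider the regularized Tyler objective [cf. Sun, Babu and Palomar (2014)]
$$\Phi(P)=\int\log(zPz^T)\,d\pi(z)+\operatorname{tr}P-k\log\det P.$$
At a minimizer, stationarity gives $M_\pi(P^{1/2})+P=kI$, so $\|M_\pi(P^{1/2})\|_2\le k$. It remains to show that $\Phi(P_m)\to\infty$ whenever $P_m$ leaves every compact subset of the positive definite cone.

Order the eigenvalues of $P_m$ as $d_1\le\dots\le d_K$. Pass to a subsequence along which the eigenvectors converge, and let $E_j$ be the span of the first $j$ limits. Choose $\eta\in(0,1)$ so that
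$$\pi\{z:\operatorname{dist}(z,E_j)\le\eta\}\le k'j\qquad\text{for all }j.$$
Let $j(z)$ be the least $j$ with $\operatorname{dist}(z,E_j)\le\eta$. For large $m$, all unit vectors $z$ satisfy $zP_mz^T\ge\eta^2d_{j(z)}/4$.

The numbers $a_j=\max(0,-\log d_j)$ are nonincreasing. Summation by parts therefore gives $\int a_{j(z)}\,d\pi\le k'\sum_ja_j$. Consequently,
$$\Phi(P_m)\ge\log(\eta^2/4)+\sum_j(d_j-k\log d_j-k'a_j).$$
Each summand is bounded below and tends to infinity as $d_j\to0$ or $d_j\to\infty$. ∎

## Appendix C: Proof of Lemma 3

Since $PH=\mathbb E[H\mid PH]$, Jensen's inequality reduces the first claim to the case $P=I$.

Let $\Pi$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in T\}$, and let $h_j$ be row $j$ of $\Sigma^{1/2}(I-\Pi)H$. For $j\in T$ we have $h_j=0$. For $j\notin T$, the entries of $h_j$ are independent centered Gaussians. Their variance is the conditional variance of covariate $j$ given the covariates in $T$, which is at most $\rho$. For $\|V\|_*\le1$ we have $\|\Delta\|_F\le1$, and so
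$$\langle H,V\rangle-\sqrt n\mu\ell_T\le\|\Pi H\|_2+\Big[\sum_{j\notin T}(\|h_j\|_2-\sqrt n\mu)_+^2\Big]^{1/2}.$$
By (G1),
$$\mathbb E(\|h_j\|_2-\sqrt n\mu)_+^2\le\rho\int_0^\infty2u\,e^{-(\sqrt{2L}+u)^2/2}\,du\le\frac{2\rho s}p.$$
With (G2), the expected supremum is at most $\sqrt{|T|}+\sqrt K+\sqrt{2\rho s}\le w_T$.

The supremum is 1-Lipschitz in $H$. The second claim follows from (G1) and homogeneity, applied to $\pm\Delta G^T$. ∎

## Appendix D: Proof of Lemma 4

We first prove a nuclear-norm analog of Gordon's (1988) escape theorem. The proof uses the Gaussian rotation argument of Maurey and Pisier [Pisier (1986)]. It also uses the inequality of Araki and Yamagami (1981): for matrices $G_1,G_2$ of the same size,
$$\|(G_1G_1^T)^{1/2}-(G_2G_2^T)^{1/2}\|_F\le\sqrt2\,\|G_1-G_2\|_F. \tag{15}$$

**Lemma 7.** *Let $n\ge16K$, and let $\mathcal T$ be a nonempty compact set of $p\times K$ matrices of nuclear norm one. Put $w(\mathcal T)=\mathbb E\max_{V\in\mathcal T}\langle H,V\rangle$. Then*
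$$\mathbb E\min_{V\in\mathcal T}\|\Xi V\|_*\ \ge\ \tfrac12\sqrt n-14\,w(\mathcal T).$$

*Proof.* Define
$$M=\begin{pmatrix}\Xi/\sqrt n\\ I_p/4\end{pmatrix},\qquad f_V(\Xi)=\|MV\|_*.$$
The triangle inequality, and (G2) applied on the range of $V$, give
$$f_V(\Xi)\le\frac{\|\Xi V\|_*}{\sqrt n}+\frac14,\qquad \mathbb Ef_V\ge1-\sqrt{K/n}\ge\frac34. \tag{16}$$

The kernel of $MV$ does not depend on $\Xi$, so $f_V$ is smooth. Let $O_V$ be the partial isometry in the polar decomposition of $MV$. Then $\nabla f_V(\Xi)$ is $n^{-1/2}$ times the first $n$ rows of $O_VV^T$. Observe that
$$O_VV^TM^T=(MVV^TM^T)^{1/2},\qquad M^TM\succeq I/16.$$
Hence (15) gives
$$\|\nabla f_V(\Xi)-\nabla f_{V'}(\Xi)\|_F\le\frac{4\sqrt2}{\sqrt n}\,\|M(V-V')\|_F. \tag{17}$$

Let $\Xi'$ be an independent copy of $\Xi$, and put $\Xi_t=\Xi\cos t+\Xi'\sin t$. For each $t$, the pair $(\Xi_t,\dot\Xi_t)$ has the law of $(\Xi,\Xi')$. Jensen's inequality and integration over $t\in[0,\pi/2]$ give
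$$\mathbb E\max_V\{\mathbb Ef_V-f_V(\Xi)\}\le\mathbb E\max_V\{f_V(\Xi')-f_V(\Xi)\}\le\frac\pi2\,\mathbb E\max_V\langle\nabla f_V(\Xi),\Xi'\rangle.$$
Condition on $\Xi$ and apply (G3) with (17). The right side is at most
$$\frac{2\sqrt2\,\pi}{\sqrt n}\ \mathbb E\max_V\Big\{\frac{\langle H_1,\Xi V\rangle}{\sqrt n}+\frac{\langle H,V\rangle}4\Big\},$$
where $H_1$ is an independent $n\times K$ standard Gaussian matrix.

Given $H_1$, the process $V\mapsto\langle H_1,\Xi V\rangle$ has increments at most $\|H_1\|_2\|V-V'\|_F$. By (G3) and (G2), the last expectation is at most
$$\Big(1+\sqrt{K/n}+\tfrac14\Big)w(\mathcal T)\le\tfrac32\,w(\mathcal T).$$
Since $3\sqrt2\,\pi<14$, the lemma follows from (16). ∎

To prove (6), take
$$\mathcal T=\{V:\|V\|_*=1,\ \mu\ell_T\le1/C_0\}.$$
Lemma 3 gives $w(\mathcal T)\le\sqrt n/C_0+w_T\le\sqrt n/56$. By Lemma 7, the 1-Lipschitz function $\Xi\mapsto\min_{V\in\mathcal T}\|\Xi V\|_*$ has mean at least $\sqrt n/4$. By (G1), it is at least $\sqrt n/8$ with probability at least $1-e^{-n/128}$. On this event, every $V$ of nuclear norm one satisfies $x\ge1/8$ or $\mu\ell_T>1/C_0$. This gives (6) by homogeneity.

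To prove (7), apply (6) to $\Delta ge_1^T$ for $g\in\mathbb R^K$:
$$\|Vg\|_2\le C_0\Big(\frac{\|X\Delta g\|_2}{\sqrt n}+\mu\sum_{j\notin T}|\Delta_jg|\Big).$$
Take $L^2$ norms over $g\sim N(0,I_K)$ and use Minkowski's inequality. ∎
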